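# A Short Proof of the Martingale Uniform Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the martingale uniform law of large numbers on which Skouras and Dawid base their theory of consistency under misspecification. In place of a finite cover tuned to a given accuracy, it uses one cluster point of the parameter values at which the error is worst. This yields a pathwise bound on the limiting error, with the best possible constant and without any continuity hypothesis. The law follows when the continuity hypothesis holds outside a single null set, which is strictly less than the original argument requires. If the null set may depend on the parameter, as the original wording allows, an example shows that the statement is false.

**Keywords:** Bracketing; Consistency; Extremum estimators; Misspecification; Martingale Uniform Law of Large Numbers.

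## 1 Introduction

Suppose that forecasting rules, labelled by the points of a metric space $(\Theta,d)$, are compared on a sequence of observations $Y_1,Y_2,\ldots$. We would like the rule with the smallest accumulated loss to be close to the rule with the smallest accumulated one-step-ahead risk. As the rule is selected after seeing the data, we need loss and risk to agree asymptotically, uniformly over $\Theta$.

We work on a complete filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbf P)$ and write $E_t$ for conditional expectation given $\mathcal F_t$. Rule $\theta$ incurs a real $\mathcal F_t$-measurable loss $l_t(\theta)$ at time $t$. Given a predictable sequence $1\le A_T\uparrow\infty$, put

$$
L_T(\theta)=\frac1{A_T}\sum_{t=1}^T l_t(\theta),\qquad
L_T^{**}(\theta)=\frac1{A_T}\sum_{t=1}^T E_{t-1}\{l_t(\theta)\},
$$

$$
D_T=L_T-L_T^{**},\qquad \Delta=\limsup_{T\to\infty}\,\sup_{\theta\in\Theta}|D_T(\theta)|.
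$$

The *martingale uniform law of large numbers* (ULLN) asserts that $\Delta=0$ almost surely. Theorem 3 of Skouras and Dawid (2000), the central result of their paper, derives it from compactness, a local law of large numbers and a continuity hypothesis.

Our purpose is to simplify the proof. From the first two hypotheses alone, we show that on almost every path $\Delta$ is at most the long-run conditional oscillation of the losses at a single point of $\Theta$. The continuity hypothesis makes that oscillation zero. One qualification is unavoidable: the point depends on the path, so the null set in the continuity hypothesis must not vary freely with the parameter. Without such a restriction the theorem is false.

In §2 we recall the existing approach, and in §3 we give two examples which show its limits. In §4 we formulate the continuity hypothesis path by path. In §5 we recall how the ULLN gives consistency, and §6 contains the main theorem. Further examples are in §7. The proofs are in the Appendix, and use no result of Skouras and Dawid.

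## 2 Skouras and Dawid's approach

For an open ball $B=B(\theta,\rho)$, define the envelopes $\overline l_t(B)=\sup_{s\in B}l_t(s)$ and $\underline l_t(B)=\inf_{s\in B}l_t(s)$. The first two hypotheses are as follows.

**Assumption U1.** $\Theta$ is compact.

**Assumption U2.** For each $\theta$ there is a non-random $\rho(\theta)>0$ with the following property. If $B=B(\theta,\rho)$ and $0<\rho<\rho(\theta)$, then both $Z_t=\overline l_t(B)$ and $Z_t=\underline l_t(B)$ are adapted, have finite conditional means, and satisfy

$$
\frac1{A_T}\sum_{t=1}^T\{Z_t-E_{t-1}(Z_t)\}\to0\quad\text{a.s.}\tag{1}
$$

We call these balls *admissible*. For an admissible $B$, let

$$
I_T(B)=\left[\frac1{A_T}\sum_{t=1}^TE_{t-1}\{\underline l_t(B)\},\ \frac1{A_T}\sum_{t=1}^TE_{t-1}\{\overline l_t(B)\}\right],
\qquad w(B)=\limsup_{T\to\infty}\ \operatorname{length} I_T(B).
$$

A supremum of uncountably many conditional expectations depends on the versions chosen. We adopt the convention used tacitly in the original proof: for each admissible $B$, almost surely,

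$$
E_{t-1}\{\underline l_t(B)\}\le E_{t-1}\{l_t(s)\}\le E_{t-1}\{\overline l_t(B)\}\quad\text{for all }s\in B,\ t\ge1.\tag{2}
$$

This is automatic for versions computed from regular conditional distributions. It is also automatic for versions continuous in $s$, as in Skouras and Dawid's Assumption E2, since a countable dense subset of $B$ then suffices.

The continuity hypothesis is printed with its quantifiers in the following order.

**Assumption U3.** For each $\theta$, almost surely, $w(B(\theta,\rho))\to0$ as $\rho\to0$.

The following sufficient condition accompanies it.

**Assumption U4.** For each $\theta$ there are a constant $\tau>0$, a non-random function $h$ with $h(y)\downarrow h(0)=0$ as $y\downarrow0$, and an adapted sequence $b_t\ge0$, such that almost surely

$$
|l_t(s)-l_t(\theta)|\le b_t\,h(d(s,\theta))\quad\text{whenever }d(s,\theta)\le\tau,\ t\ge 1,
$$

and $C(\theta):=\limsup_T A_T^{-1}\sum_{t\le T}E_{t-1}(b_t)<\infty$.

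Indeed, for small $\rho$ the triangle inequality gives

$$
w(B(\theta,\rho))\le 2h(\rho)\,C(\theta)\quad\text{a.s.}\tag{3}
$$

The original proof, the only earlier one known to us, follows Andrews (1987). It fixes $\epsilon>0$ and attaches to each $\theta$ a radius, an event of probability one and a time threshold. It then extracts a finite subcover, intersects the corresponding events and takes the largest threshold. Upper and lower chains of inequalities are derived on each ball and combined over the cover, and finally $\epsilon\to0$. Since the cover is chosen before the events are intersected, the radii must not depend on the path. The argument therefore uses U3 in the following form.

**Assumption U3N. [Non-random radii]** For each $\theta$ and $\epsilon>0$ there is a non-random admissible ball $B$, centred at $\theta$, such that $w(B)\le\epsilon$ a.s.

There are two other routes to uniform laws. One establishes pointwise convergence and stochastic equicontinuity separately, and combines them by a further covering argument (Andrews, 1992; Pötscher and Prucha, 1994). The other uses sequential complexities (Rakhlin, Sridharan and Tewari, 2015; see also Dawid and Tewari, 2020). It concerns laws valid for all data-generating processes at once, under different hypotheses.

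## 3 Counterexamples

The next two examples show that U3 is too weak and that U3N is too restrictive. In both, $A_T=T$ and $\mathcal F_t$ is generated by $Y^t=(Y_1,\ldots,Y_t)$. With this normalization, (1) holds for every adapted sequence bounded in $L^2$: the martingale $\sum_{t\le T}\{Z_t-E_{t-1}(Z_t)\}/t$ converges, and Kronecker's lemma applies.

**Example 1 (Guessing coin tosses).** Let $Y=(Y_1,Y_2,\ldots)$ be independent fair bits, and let $\Theta=\{0,1\}^{\mathbb N}\cup\{*\}$. Two sequences which first differ in place $k$ are at distance $2^{-k}$, and $*$ is at distance $1$ from every sequence. Writing $\theta^t$ for the first $t$ terms of a sequence $\theta$, put

$$
l_t(\theta)=\mathbf 1\{\theta^t\ne Y^t\},\qquad l_t(*)=\tfrac14 .
$$

The space is compact and the losses are continuous and bounded, so U1 and U2 hold.

Assumption U4 holds with $\tau=1/2$ and $h(y)=y$. This is trivial at $*$. For a fixed sequence $\theta$, let $K$ be the first place at which $\theta$ differs from $Y$, so that $K<\infty$ a.s. If $s$ agrees with $\theta$ in the first $\min(t,K)$ places, then $l_t(s)=l_t(\theta)$. We may therefore take $b_t=2^{\min(t,K)}$. This variable is $\mathcal F_{t-1}$-measurable, so $C(\theta)=2^K<\infty$. By (3), U3 holds too.

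However, for every sequence $\theta$,

$$
E_{t-1}\{l_t(\theta)\}=1-\tfrac12\mathbf 1\{\theta^{t-1}=Y^{t-1}\}\ge\tfrac12 .
$$

At the point $\theta=Y$ we have $L_T=0$ and $L_T^{**}=1/2$ for all $T$. Hence $\Delta\ge1/2$ on every path.

Consistency fails as well. The function $L_T^{**}$ is minimized at $*$, by a margin of $1/4$, whereas every minimizer of $L_T$ is at distance $1$ from $*$. □

Thus neither U3 nor U4 suffices as worded. The same caution applies where the result is quoted in that form, as in Sinha Roy, Everitt, Robert and Dutta (2025, Lemma 1). The device of following a random path down a binary tree is familiar from online learning (Rakhlin, Sridharan and Tewari, 2015). For pointwise and uniform forms of almost sure equicontinuity, see Pötscher and Prucha (1994).

**Example 2 (Stochastic level).** This is the first example of Skouras and Dawid, who credit Dawid (1991), here restricted to $\Theta=[-1,1]$. Let $Y_t=X_0+X_t$, with $X_0,X_1,\ldots$ independent standard Normal, and let $l_t(\theta)=(Y_t-\theta)^2$.

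For $\rho\le1$ the oscillation of $l_t$ on $B(0,\rho)$ is at least $4\rho|Y_t|$. By (1), $T^{-1}\sum_{t\le T}E_{t-1}(Y_t)$ has the same limit $X_0$ as the sample mean. Hence $w(B(0,\rho))\ge4\rho|X_0|$ a.s. As $X_0$ is unbounded, U3N fails. □

## 4 An alternative view of continuity

We dispose of the null sets at the outset, before any accuracy or path is considered. Under U1 and U2, fix a countable base $\mathcal B$ of $\Theta$ consisting of admissible balls. For instance, for each $n$ retain countably many admissible balls of radius less than $1/n$ which cover $\Theta$. Define the *oscillation at $\theta$* by

$$
w(\theta)=\inf\{w(B):\theta\in B\in\mathcal B\}.
$$

If $B\subseteq B'$ are admissible, then $w(B)\le w(B')$ a.s. It follows that $w(\theta)$ is a version of the limit appearing in U3. With regular conditional distributions, the two agree at all $\theta$ simultaneously. So U3 says that $w(\theta)=0$ a.s. for each $\theta$, and we read it with one null set for all $\theta$.

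**Assumption U3C. [Common null set]** Almost surely, $w(\theta)=0$ for every $\theta$.

**Example 1 (contd.)** Here $w(\theta)=0$ for $\theta\neq Y$, while $w(Y)=1$. Every path has one bad point, although each fixed point is bad with probability zero. □

## 5 Consistency

For completeness we include the consistency theorem which the ULLN serves (Skouras and Dawid, 2000, Theorem 2). We prove it by the standard inequality for extremum estimators (van der Vaart, 1998, proof of Theorem 5.7).

**Assumption C1. [Identifiability]** Almost surely, $L_T^{**}$ has a minimizer $\theta_T^{**}$ for all large $T$, and for every $\epsilon>0$,

$$
\liminf_{T\to\infty}\ \inf_{\theta:\,d(\theta,\theta_T^{**})\ge\epsilon}\{L_T^{**}(\theta)-L_T^{**}(\theta_T^{**})\}>0 .
$$

**Theorem 1** *Suppose that C1 holds and that $\Delta=0$ a.s. If, almost surely, $\hat\theta_T$ minimizes $L_T$ for all large $T$, then $d(\hat\theta_T,\theta_T^{**})\to0$ a.s.*

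## 6 The Uniform Law of Large Numbers

**Theorem 2 (Martingale ULLN)** *Under U1 and U2, on almost every path there is a point $\theta\in\Theta$ such that*

$$
\Delta\le w(\theta).\tag{4}
$$

*In particular, if U3C also holds, then*

$$
\sup_{\theta\in\Theta}\left|\frac1{A_T}\sum_{t=1}^T\big[l_t(\theta)-E_{t-1}\{l_t(\theta)\}\big]\right|\to0\quad\text{a.s.}
$$

The proof consists of one bound and one convergent subsequence, and both tools are classical. The bound is the bracketing inequality of Blum (1955) and DeHardt (1971), used also by Andrews (1987) and by Skouras and Dawid. Testing convergence along convergent parameter sequences, after a reduction to countably many null sets, is familiar from epi-convergence proofs of strong laws (Salinetti and Wets, 1991; Hess, 1996).

The saving comes from locating the worst point first and consulting the continuity hypothesis last, at that point only. No accuracy $\epsilon$ is fixed, no radii or time thresholds are matched to it, and no estimates from different balls have to be combined.

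The following lemma is not needed for Theorem 2. It confirms that nothing established by the original argument is lost, and it supplies a valid form of U4.

**Lemma 1** *Under U1 and U2, each of the following implies U3C:*

*(a) Assumption U3N;*

*(b) Assumption U4, provided there is a finite random variable $C$ such that $C(\theta)\le C$ a.s. for each $\theta$.*

The proviso in (b) holds whenever $b_t$ does not depend on $\theta$. By the mean value theorem, this includes Skouras and Dawid's derivative condition U5. The printed form U3 is itself enough when $\Theta$ is countable, since it is then U3C. It is also enough when each $w(B)$ is almost surely constant, since it is then U3N.

## 7 Examples

We first return to the stochastic level, which shows that U3C is strictly weaker than U3N.

**Example 2 (contd.)** The envelopes are dominated by $(|Y_t|+1)^2$, which is bounded in $L^2$, so U2 holds. Assumption U4 holds with $h(y)=y$ and $b_t=2|Y_t|+2$ for every $\theta$. Indeed, the averages of the $b_t$ have a finite limit by the strong law conditional on $X_0$, and by (1) so do those of the $E_{t-1}(b_t)$. Lemma 1(b) and Theorem 2 now give the ULLN, although U3N fails. □

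The last example shows that (4) cannot be improved by a constant factor.

**Example 3 (Guessing throws of a die).** In Example 1, replace the coin by a fair die with $m$ faces. Then $L_T(Y)=0$ and $L_T^{**}(Y)=1-1/m$, so $\Delta\ge1-1/m$. The losses lie in $[0,1]$, so $w\le1$ everywhere. As $m$ is arbitrary, no factor smaller than one can be placed on the right of (4). □

## A Proofs

**Proof of Theorem 1.** Almost surely, $L_T(\hat\theta_T)\le L_T(\theta_T^{**})$ for large $T$, and so

$$
L_T^{**}(\hat\theta_T)-L_T^{**}(\theta_T^{**})\le D_T(\theta_T^{**})-D_T(\hat\theta_T)\le2\sup_\theta|D_T(\theta)|\to0 .
$$

By C1, for each $\epsilon>0$ the inequality $d(\hat\theta_T,\theta_T^{**})\ge\epsilon$ holds only finitely often. □

**Proof of Theorem 2.** Fix a path on which (1) and (2) hold for all the countably many $B\in\mathcal B$. For $s\in B\in\mathcal B$, the number $L_T^{**}(s)$ lies in $I_T(B)$ by (2). The number $L_T(s)$ lies between the normalized sums of the two envelopes, which by (1) differ from the endpoints of $I_T(B)$ by $o(1)$. Hence

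$$
\sup_{s\in B}|D_T(s)|\le\operatorname{length}I_T(B)+o(1).\tag{5}
$$

Choose $T_k\to\infty$ and $\theta_k$ with $|D_{T_k}(\theta_k)|\to\Delta\in[0,\infty]$. By U1 we may pass to a subsequence along which $\theta_k$ converges, say to $\theta$. If $\theta\in B\in\mathcal B$, then $\theta_k\in B$ for large $k$, so (5) gives $\Delta\le w(B)$. Taking the infimum over such $B$ gives $\Delta\le w(\theta)$. Under U3C this bound is zero on almost every path. □

**Proof of Lemma 1.** In case (a) put $C=1$. For each $\theta$ and $n$, there is a non-random admissible ball about $\theta$ with $w(B)\le C/n$ a.s. This is U3N in case (a), and follows from (3) in case (b). Shrinking the ball, we may take $\theta\in B\in\mathcal B$. There are only countably many pairs $(B,n)$, so all the inequalities obtained hold outside one null set. There, $w(\theta)\le C/n$ for every $\theta$ and $n$. □
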